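\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Y{{\cal Y}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lcs}{lcs}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Orb}{Orb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Sharp limits for estimating and computing\\ the elastic Fr\'echet mean of curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Fr\'echet mean of random curves under the elastic (square root velocity) distance $\rho$, without assuming that the mean lies in the support of the data. For the loss $\rho^\alpha$, $1\le\alpha\le2$, selecting one observed curve gives at most $2^{\alpha/2}+\eps$ times the optimal risk, with a sample size that depends on $\eps$ only. We prove that this factor is optimal, already for real-valued functions with $K$ linear pieces. Any improvement needs $K^{\Omega(1/\ln\ln K)}$ observations, and is impossible in polynomial time unless NP has randomized algorithms with running time $N^{O(\ln\ln N)}$. For the squared loss, exact minimization of the empirical risk is worse than selection: with $n$ observations, its worst-case risk ratio is exactly $3-1/n$, while the minimax ratio is $2$.
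\end{abstract}

\section{Introduction}

Let $H=L_2([0,1],\R^d)$, with norm $\|\cdot\|$. An absolutely continuous curve $f$ is represented by its square root velocity $q=f'/\sqrt{|f'|}\in H$, so that $\|q\|^2$ is its length. Let $\gamma$ be an absolutely continuous increasing bijection of $[0,1]$ with $\gamma'>0$ a.e. Reparametrizing $f$ by $\gamma$ applies the unitary operator $q\mapsto(q\circ\gamma)\sqrt{\gamma'}$. If $\Gamma$ is the group of these operators, then the {\it elastic distance} \cite{SKJJ,LRK} is
\begin{equation}\label{rho}
\rho(y,z)=\inf_{U\in\Gamma}\|y-Uz\|\;.
\end{equation}
Identifying points at distance zero gives a separable metric space $\Y$.

Fix $\alpha\in[1,2]$. For a random curve $Y$ with distribution $\mu$ and independent copies $Y_1,\dots,Y_n$, put
\[
R(y)=\EXP\rho(Y,y)^\alpha,\qquad R^*=\inf_yR(y),\qquad R_n(y)=\frac1n\sum_{i=1}^n\rho(Y_i,y)^\alpha\;.
\]
We assume $R^*<\infty$. A minimizer of $R$ is an {\it elastic Fr\'echet mean}. Estimates are compared with $R^*$, so the existence of a minimizer is not needed.

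\begin{example}
For $d=1$ and $\alpha=2$, the minimizer of $R_n$ is the template of Fisher--Rao registration of functional data, often called the Karcher mean \cite{SWKKM}. For $\alpha=1$ it is the median used in elastic functional boxplots \cite{XKBS}.
\end{example}

\begin{example}
For $d=2$ or $3$, the distance \eqref{rho} compares unparametrized curves such as outlines and trajectories \cite{SKJJ}. Regression with such responses is studied in \cite{SSG}.
\end{example}

\begin{example}\label{quot}
Formula \eqref{rho} makes sense for any group of unitary operators on a separable Hilbert space. This covers Procrustes distances, unlabeled weighted graphs and the $2$-Wasserstein space. For the trivial group and $\alpha=2$, the sample mean has expected risk $(1+1/n)R^*$, whatever the dimension and the distribution.
\end{example}

Gy\"orfi, Humbert and Le Bars \cite{GHL} look for Fr\'echet mean and regression estimates that are universal and cheap to compute, without the oracle for nets of $\Y$ used in \cite{CK}. They minimize the empirical risk over observed responses only, and prove consistency when the Fr\'echet mean belongs to the support of $\mu$. For curves this is a real restriction, since the mean of a population of noisy curves need not look like any of them. The question left is whether another practical estimate can reach the mean when the assumption fails.

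For elastic means, the standard procedure alternates between aligning and averaging, with no global guarantee. We know of no earlier hardness result for this problem, even for exact minimization. Exact minimization is NP-hard for dynamic time warping \cite{BFN}, for the Fr\'echet distance between curves \cite{BDS} and for Wasserstein barycenters \cite{AB}. In the Ulam metric, the guarantee of the best input point can be improved in polynomial time \cite{CDK}, and factors below $51/50$ are NP-hard \cite{ACCDN}. For the elastic distance we find the exact threshold, and it is attained by the estimate of \cite{GHL}.

\paragraph{Contributions.}
\begin{enumerate}
\item In Section \ref{sec:emp} we show that, with no support condition, the estimate of \cite{GHL} has risk at most $(2^{\alpha/2}+\eps)R^*$, Theorem \ref{thm:up}. For $\alpha=2$, the empirical Fr\'echet mean, which this estimate was designed to replace, has the larger worst-case ratio $3-1/n$, Theorem \ref{thm:erm}.
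\item In Section \ref{sec:low} we prove that no estimate improves on the factor $2^{\alpha/2}$ from few observations, Theorem \ref{thm:stat}. Under a standard complexity assumption, none does so in polynomial time, Theorem \ref{thm:comp}.
\end{enumerate}

\section{Empirical Fr\'echet mean}\label{sec:emp}

Known risk bounds for empirical Fr\'echet means use entropy conditions, nonpositive curvature or extendability of geodesics \cite{ALP,Sch,LPRS}. The bounds of this section use none of these. We begin with the estimate of \cite{GHL}, a split-sample version of the restricted mean of \cite{ST}.

\paragraph{Algorithm 1.} Given further independent copies $Y_1',\dots,Y_n'$ of $Y$, called prototypes, return
\[
\bar m_n=\argmin_{y\in\{Y_1',\dots,Y_n'\}}R_n(y)\;.
\]

\begin{theorem}\label{thm:up}
For every $\eps>0$ there is an $n_0(\eps)$ such that, for all $n\ge n_0(\eps)$ and all $\mu$,
\[
\PROB\left\{R(\bar m_n)\le(2^{\alpha/2}+\eps)R^*\right\}\ge1-\eps\;.
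\]
\end{theorem}

Thus $n_0(\eps)^2$ distance evaluations suffice, however complicated the curves are. For $\alpha=2$ the constant comes from the folklore inequality $\EXP R(Y_1)\le2R^*$.

One would expect minimization over the whole space to do better. For $\delta\ge0$, call an estimate $m_n$ a {\it $\delta$-minimizer} if $R_n(m_n)\le(1+\delta)\inf_yR_n(y)$. An empirical Fr\'echet mean is a $\delta$-minimizer for every $\delta$.

\begin{theorem}\label{thm:erm}
Let $\alpha=2$ and $n\ge2$.
\begin{enumerate}
\item[(i)] For every $\mu$ and every estimate $m_n$,
\begin{equation}\label{gen}
\EXP R(m_n)\le\frac{3n-1}{n-1}\,\EXP R_n(m_n)\;.
\end{equation}
Every $\delta$-minimizer satisfies $\EXP R(m_n)\le(1+\delta)(3-1/n)R^*$.
\item[(ii)] For every $\eps>0$ there are $\delta>0$ and a distribution on finitely many piecewise linear curves such that every $\delta$-minimizer satisfies $\EXP R(m_n)>(3-1/n-\eps)R^*$.
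\end{enumerate}
\end{theorem}

The worst-case ratio therefore increases with $n$. The reason is that a sample may have a spurious joint alignment which fits slightly better than the alignment of the population. Theorems \ref{thm:up} and \ref{thm:erm}(i) hold, with the same proofs, in all spaces of Example \ref{quot}. Inequality \eqref{gen} rests on a three-step case of Ball's Markov type inequality \cite{Ball}; see \cite{ANN} for that inequality in Wasserstein spaces.

\section{Lower bounds for all estimates}\label{sec:low}

Let $\Y_K$ be the set of real-valued piecewise linear functions with at most $K$ pieces. If $d>1$, we view them as curves in the first coordinate axis. Estimates may be randomized and may take any value in $\Y$.

\begin{theorem}\label{thm:stat}
For every $\eps>0$ there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$ and $n\le K^{c/\ln\ln K}$, then for every estimate $m_n$ based on $n$ observations there is a finitely supported distribution on $\Y_K$ such that
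\[
\PROB\left\{R(m_n)>(2^{\alpha/2}-\eps)R^*\right\}\ge1-\eps\;.
\]
\end{theorem}

In particular, let $\alpha=2$ and fix any $n$. The smallest $C$ for which some estimate satisfies $\EXP R(m_n)\le CR^*$ for all $\mu$ is $C=2$, and it is attained by $m_n=Y_1$.

Our main result shows that more data do not help an efficient estimate.

\begin{theorem}\label{thm:comp}
Fix $d\ge1$, $\alpha\in[1,2]$ and $\eps>0$. Suppose that a randomized polynomial-time algorithm, given real-valued piecewise linear functions $Y_1,\dots,Y_n$, returns with probability at least $2/3$ a piecewise linear curve $y$ such that
\[
R_n(y)\le(2^{\alpha/2}-\eps)\inf_zR_n(z)\;,
\]
all curves being specified by rational vertices. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\ln\ln N)})$. If the algorithm is deterministic, then $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\ln\ln N)})$.
\end{theorem}

An estimate can be run on draws from the uniform distribution on a given list of curves. Hence, unless the first inclusion holds, no estimate guarantees risk $(2^{\alpha/2}-\eps)R^*$ with sample size and running time polynomial in the size of the curves. The threshold is $2$ for the mean and $\sqrt2$ for the median. Both lower bounds extend to Fr\'echet regression, by taking a constant predictor. The curves of each hard distribution have a common length, which can be scaled to one, so boundedness of the responses does not help.

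These are worst-case statements about strongly oscillating curves. They do not contradict consistency for a fixed $\mu$ as $n\to\infty$.

The proofs encode an interactive proof in the pattern of peaks of a function, and several ingredients are borrowed. Quotients of the Hamming cube and shifts of words were used for nonembeddability in \cite{KN}, and recursive shifts in \cite{AKO}. Interactive proofs were encoded in common subsequences in \cite{CGLRR}. Our folding step is the inner product form \cite{BCCGP} of the sum-check protocol \cite{LFKN}. Controlling an arbitrary center through distances between data points follows \cite{CKL}. A sharp constant requires an encoding that adds almost nothing to the distances, and this is the purpose of Proposition \ref{prop}.

\section{Proofs}

The group $\Gamma$ has a countable subset that is dense in the strong operator topology, so nearly optimal alignments can be chosen measurably.

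\subsection{Proof of Theorem \ref{thm:up}}

If $R^*=0$, then $R(Y_i')=0$ a.s. Otherwise we rescale so that $R^*=1$. Fix $0<\eta\le1/2$, a point $y_0$ and a reparametrization $Z$ of $Y$ with $\EXP\|Z-y_0\|^\alpha\le1+\eta$.

\subsubsection*{Controlling the approximation error}

Let $z$ minimize the convex, continuous and coercive function $\EXP(\|Z-z\|^2+\eta^2)^{\alpha/2}$ on $H$. Put $S=(\|Z-z\|^2+\eta^2)^{1/2}$ and $M=\EXP S^\alpha$. Then $1\le M\le1+2\eta$ and $\EXP\{S^{\alpha-2}(Z-z)\}=0$.

Let $Z'$ be independent of $Z$, with density $S^{\alpha-2}/\EXP S^{\alpha-2}$ relative to the law of $Z$. Its mean is $z$, and $v=\EXP\|Z'-z\|^2\le M/\EXP S^{\alpha-2}$. Two applications of Jensen's inequality give
\[
\EXP R(Z')\le\EXP(\|Z-z\|^2+v)^{\alpha/2}\le\EXP\left\{S^\alpha\Big(1+\frac v{S^2}\Big)^{\alpha/2}\right\}\le M\Big(1+\frac{v\,\EXP S^{\alpha-2}}M\Big)^{\alpha/2}\le2^{\alpha/2}M\;.
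\]
By Markov's inequality, $R(Z')\le2^{\alpha/2}M+\eta$ with probability at least $\eta/5$. Since $\EXP S^{\alpha-2}\ge M^{(\alpha-2)/\alpha}$, the density is at most $2/\eta$. So, with probability at least $1-(1-\eta^2/10)^n$, the prototype $y_1$ of least risk satisfies
\[
R(y_1)\le2^{\alpha/2}+5\eta\le5\;.
\]

\subsubsection*{Controlling the estimation error}

Condition on such prototypes. With probability at least $1-2\eta$, we have $R_n(y_0)\le2/\eta$ and $R_n(\bar m_n)\le R_n(y_1)\le5/\eta$. Then $y_1$ and $\bar m_n$ are within distance $B=7/\eta$ of $y_0$. For $y$ in this ball, $g_y=\rho(Y,y)^\alpha-\rho(Y,y_0)^\alpha$ satisfies
\[
|g_y|\le G:=2B\,(\rho(Y,y_0)+B)^{\alpha/2}\;,
\]
and $\EXP G^2$ is bounded in terms of $\eta$. By Hoeffding's inequality, except with probability $2ne^{-\eta^2\sqrt n/2}$, the empirical mean of $g_y\mathbf 1\{G\le n^{1/4}\}$ is within $\eta$ of its expectation for all prototypes $y$ in the ball. The remainders are all dominated by $G\mathbf 1\{G>n^{1/4}\}$, whose expectation is at most $n^{-1/4}\EXP G^2$. Therefore, for $n$ large in terms of $\eta$, we have $R(\bar m_n)\le R(y_1)+4\eta$ with probability at least $1-3\eta$. Taking $\eta$ small completes the proof. \hfill$\square$

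\subsection{Tools for the lower bounds}

Projection on the first coordinate commutes with $\Gamma$ and does not increase distances to real-valued functions. So all lower bounds may be proved for $d=1$.

We call $\|y\|^2$ the {\it mass} of $y$. A {\it piece} of $y$ is its restriction to an interval. Pieces and concatenations $yz$, $y^k$ are transported to $[0,1]$ by norm-preserving affine changes of variable. Inserting a zero piece gives a function at distance zero. We use the following facts.
\begin{enumerate}
\item[(E1)] $\rho^2(y_1\cdots y_r,z_1\cdots z_r)\le\sum_i\rho^2(y_i,z_i)$. In this sum, deleting a piece costs its mass.
\item[(E2)] If $\rho^2(y_1\cdots y_r,z)<t$, then $z$ can be cut into pieces $z_1,\dots,z_r$ with $\sum_i\rho^2(y_i,z_i)<t$.
\item[(E3)] $\sum_{i,j\le r}\rho^2(z_i,z_j)\le2r\sum_{i\le r}\rho^2(z_i,y)$ for every $y$.
\end{enumerate}
The first two follow by concatenating and restricting reparametrizations. For the third, align all $z_i$ with $y$ and use the same inequality in $H$.

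\paragraph{Blocks.} The {\it zigzag} with amplitudes $a_1,\dots,a_r$ is the function that goes up by $a_1^2$, down by $a_2^2$, and so on. Its monotone parts are called {\it runs}. Fix an odd integer $A$ and $0<\tau\le1$. For $f\in[0,1]^A$, the {\it block} $B(f)$ is the zigzag with amplitudes
\[
(1,\;1,\;3,\;1+\tau f_1,\dots,1+\tau f_A,\;1,\;1)\;.
\]
Its {\it marker} is the run of amplitude $3$. Its {\it core} is obtained by removing the first and the last run. A concatenation of blocks is a zigzag, and $\rho(B(f),B(f'))\le\tau|f-f'|$. The next lemma is a local converse.

\begin{lemma}\label{rigid}
Let $y$ be $B(f)$ or its core, and let $z$ be a piece of a concatenation of blocks, with $\sigma=\rho(y,z)\le1/4$. Then $z$ contains the marker of a block $B(f')$ such that $\tau|f-f'|\le\sigma(1+2\sigma)$. If $y=B(f)$, then $z$ contains the core of this block and no other marker.
\end{lemma}

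\noindent{\it Proof.}
Let $a_1,\dots,a_r$ be the amplitudes of $y$, and $b_1,b_2,\dots$ those of the concatenation. Take $\sigma<t<1/3$ and use (E2) to cut $z$ into pieces $z_j$ facing the runs of $y$. Let $u_j$ be the mass of the part of $z_j$ with the sign of the $j$-th run of $y$, and $w_j$ the remaining mass. These masses are invariant under $\Gamma$, so
\[
\sum_j\left((a_j-\sqrt{u_j})^2+w_j\right)<t^2\;.
\]
Thus $u_j>0$ and $w_j<1$. All runs have mass at least $1$, so $z_j$ contains no whole run of the wrong sign. It therefore meets exactly one run of the right sign, say run $k(j)$.

The difference $k(j+1)-k(j)$ is positive and odd. If it were at least $3$, run $k(j)+1$ would lie in $z_jz_{j+1}$ without meeting $z_{j+1}$, contradicting $w_j<1$. Hence $k(j)=k+j$ for some $k$. For $1<j<r$, run $k+j$ lies in $z_{j-1}z_jz_{j+1}$, and so
\[
0\le b_{k+j}-\sqrt{u_j}\le b_{k+j}^2-u_j\le w_{j-1}+w_{j+1}\;.
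\]
It follows that $\big(\sum_{1<j<r}(a_j-b_{k+j})^2\big)^{1/2}\le t+2t^2<1$. All amplitudes other than those of markers are at most $2$. So the marker of $y$ faces the marker of some block $B(f')$, and $\tau|f-f'|\le t+2t^2$. There are finitely many blocks, so we may let $t\downarrow\sigma$.

If $y=B(f)$, then runs $k+2,\dots,k+r-1$ form the core of $B(f')$. By the uniqueness of $k(1)$ and $k(r)$, the piece $z$ meets no run outside $k,\dots,k+r+1$. \hfill$\square$

\paragraph{Listings.} Let $(x_g)$ be curves or words indexed by $g\in\Z_\nu^k$. Their {\it $Q$-listing} is the concatenation of $x_{t\bmod\nu}$ over $t\in\{0,\dots,Q-1\}^k$ in lexicographic order. For $s\in\{0,\dots,\nu-1\}^k$, the map $t\mapsto t+s$ preserves this order. This gives the following rule.
\begin{enumerate}
\item[(S)] For every $s\in\Z_\nu^k$, one can delete a fraction at most $k\nu/Q$ of the items from each of the listings of $(x_g)$ and $(x_g')$, so that every remaining $x_g'$ faces a copy of $x_{g+s}$.
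\end{enumerate}

\paragraph{Joins.} Consider a finite connected graph with edge set $E$ and root $o$, and identify sets of edges with vectors of $\Z_2^E$. For a vertex $v$, let $F_v$ consist of the edge sets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. Then $F_o\cong\Z_2^k$ is the cycle space, $k\le|E|$, and $F_v=f_v+F_o$ for a fixed $f_v\in F_v$. If $f\in F_v$ and $f'\in F_{v'}$, then $f+f'$ contains a path from $v$ to $v'$. Conversely, adding such a path maps $F_v$ onto $F_{v'}$.

\subsection{Proof of Theorem \ref{thm:erm}}

\subsubsection*{The upper bound}

Assume $V=\EXP R_n(m_n)<\infty$ and fix $\eta>0$. Let $\cal D$ denote the sample together with any randomization. Choose $U_i\in\Gamma$ such that $r_i=m_n-U_iY_i$ satisfies $\|r_i\|^2\le\rho^2(m_n,Y_i)+\eta$, and let $\bar r$ be the average of the $r_i$. With independent uniform indices $I,J\in\{1,\dots,n\}$, put
\[
e=U_I^{-1}r_I,\qquad e'=U_I^{-1}r_J\;.
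\]
Then $Y_I+e$ is a reparametrization of $m_n$, and $Y_I+e-e'$ is a reparametrization of $Y_J$. Using fresh randomness, draw $(\tilde m,\tilde e)$ from the conditional law of $(m_n,e)$ given the value of $Y_I$. Then
\[
\rho(\tilde m,Y_J)\le\|\tilde e-e+e'\|\;.
\]
Let $\phi=\EXP\{e\mid Y_I\}$ and $\psi=\EXP\{e'\mid{\cal D},I\}=U_I^{-1}\bar r$. We have
\[
\EXP\langle\tilde e,e\rangle=\EXP\|\phi\|^2,\qquad
\EXP\langle\tilde e,e'\rangle=\EXP\langle\phi,\psi\rangle,\qquad
\EXP\langle e,e'\rangle=\EXP\|\bar r\|^2=\EXP\|\psi\|^2\;.
\]
Therefore
\[
\EXP\rho^2(\tilde m,Y_J)\le3(V+\eta)-2\,\EXP\left\{\|\phi\|^2+\|\psi\|^2-\langle\phi,\psi\rangle\right\}\le3(V+\eta)\;.
\]
Given $J\ne I$, the point $\tilde m$ has the law of $m_n$ and is independent of $Y_J$. Given $J=I$, the pair $(\tilde m,Y_J)$ has the law of $(m_n,Y_I)$. So the left side equals $(1-1/n)\EXP R(m_n)+V/n$. Letting $\eta\to0$ proves \eqref{gen}.

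Finally, align each $Y_i$ with a fixed $y$ of nearly optimal risk, and evaluate $R_n$ at the average of the aligned curves. This gives $\EXP\inf R_n\le(1-1/n)R^*$, and (i) follows.

\subsubsection*{The lower bound}

Fix a small $\eta\in(0,1/2)$ and a large integer $N$, and put $\omega=1-\eta$. Take the graph with root $o$, data vertices $1,\dots,N$, and one vertex for each $n$-element set $I\subset\{1,\dots,N\}$. Its edges are $(o,i)$, of weight $1$, and $(I,i)$ for $i\in I$, of weight $\omega$.

For $f\in\Z_2^E$, let $\hat f$ be the real vector obtained by multiplying each coordinate by the square root of its weight, with a zero appended if $|E|$ is even. Thus $|\hat f-\hat f'|^2$ is the weight of $f+f'$. Let $X_v$ be the $Q$-listing of the blocks $B(\widehat{f_v+g})$, $g\in F_o$. Let $\mu$ be uniform on $X_1,\dots,X_N$, and put $\Delta=\tau^2Q^k$. Below, $o(1)$ can be made arbitrarily small by taking $\tau$ and $\delta$ small and then $Q$ large.

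By (S) and (E1), $R^*\le R(X_o)\le(1+o(1))\Delta$. With probability at least $1-n^2/N$, the sampled indices form an $n$-element set $I$. For each $g\in F_o$, average over $i\in I$ the real vectors associated with $f_I+g+\{(I,i)\}$. The average is at squared distance $\omega(1-1/n)$ from each of them. Evaluating $R_n$ at the listing of the corresponding blocks gives
\begin{equation}\label{spur}
\inf R_n\le(\omega(1-1/n)+o(1))\Delta\;.
\end{equation}

Fix a data vertex $j\notin I$. Put $\lambda=2n/\eta$ and $C^2=\omega(4n-2)+\lambda\omega n(n-1)$. For points $(x_i)_{i\in I\cup\{j\}}$ of a Hilbert space, define
\[
\Psi(x)=\sum_{i\in I}\|x_i-x_j\|^2+\lambda\sum_{i<i'\text{ in }I}\|x_i-x_{i'}\|^2\;.
\]

\paragraph{Control of $\Psi$ on edge sets.} We claim that $\Psi((\hat h_i))\ge C^2$ whenever $h_i\in F_i$. For distinct $i,i'\in I$, the set $h_i+h_{i'}$ has weight $2\omega$ if it is a two-edge path through a set vertex, and weight at least $2$ otherwise. If the second case occurs for some pair, the claim follows from $2\eta\lambda=4n$.

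Suppose that it does not occur, and fix $i_0\in I$. The sum of two of the paths $h_{i_0}+h_i$ must again have two edges, so all these paths pass through one set vertex. This set contains $I$, hence equals $I$. Thus $h_i=h+\{(I,i)\}$ for some $h\in F_I$.

The odd-degree vertices of $g=h+h_j$ are $I$ and $j$. Let $a\ge1$ be the number of edges of $g$ at $I$. Each of their $a$ data endpoints has a further edge in $g$, and $j$ has an edge in $g$, so $|g|\ge2a+1$. Consequently
\[
\sum_{i\in I}|g+\{(I,i)\}|=n|g|+n-2a\ge4n-2\;.
\]
All weights are at least $\omega$, so the claim holds.

\paragraph{Control of $\Psi$ on curves.} Let $q_i$ be any reparametrizations of $X_i$, $i\in I\cup\{j\}$. Let $J$ be the interval occupied by one block of $q_{i_0}$, and write $\|\cdot\|_J$ for the norm of $L_2(J)$. If $\|q_i-q_{i_0}\|_J>C\tau$ for some $i$, then $J$ contributes at least $C^2\tau^2$ to $\Psi(q)$.

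Otherwise, by Lemma \ref{rigid}, each $q_i$ contains in $J$ the core of a block $B(\hat h_i)$, $h_i\in F_i$, and no other marker. Apply the lemma again, to this core and to the piece of $q_{i'}$ on the same interval. We get
\[
\tau|\hat h_i-\hat h_{i'}|\le(1+4C\tau)\|q_i-q_{i'}\|_J\;.
\]
Using the claim and summing over the $Q^k$ intervals $J$ yields
\begin{equation}\label{psi}
\Psi(q)\ge(C^2-o(1))\Delta\;.
\end{equation}

\paragraph{Conclusion.} Let $y$ be the value of a $\delta$-minimizer. Choose the $q_i$ so that $\|q_i-y\|^2\le\rho^2(X_i,y)+\delta\Delta$. Let $\bar q$ be their average over $I$, and $W=n^{-2}\sum_{i<i'\text{ in }I}\|q_i-q_{i'}\|^2$. For every $x\in H$,
\begin{equation}\label{var}
\frac1n\sum_{i\in I}\|q_i-x\|^2=\|\bar q-x\|^2+W\;.
\end{equation}
Taking $x=\bar q$ gives $W\ge\inf R_n$. Taking $x=y$ and using \eqref{spur} then gives
\[
\|\bar q-y\|^2=o(1)\Delta,\qquad W\le(\omega(1-1/n)+o(1))\Delta\;.
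\]
By \eqref{psi}, $\sum_{i\in I}\|q_i-q_j\|^2\ge(\omega(4n-2)-o(1))\Delta$. Now \eqref{var} with $x=q_j$ shows that $\|\bar q-q_j\|^2\ge(\omega(3-1/n)-o(1))\Delta$, and the same bound follows for $\rho^2(y,X_j)$. This holds for every $j\notin I$, so
\[
\EXP R(m_n)\ge(1-n^2/N)(1-n/N)\big(\omega(3-1/n)-o(1)\big)\Delta\;.
\]
Comparing with the bound on $R^*$ proves (ii). \hfill$\square$

\subsection{Encoding tables by curves}

Write $[N]=\{0,\dots,N-1\}$. A {\it table} of size $N$ is a triple $u=(u_1,u_2,u_3)$ of maps $[N]\to[N]$. A {\it claim} is a triple $P=(v_j,a_j)_{j\le3}$ of pairs in $[N]^2$. The table {\it satisfies} the claim if $u_j(v_j)=a_j$ for all $j$. Two claims {\it conflict} if $v_j=v_j'$ and $a_j\ne a_j'$ for some $j$.

\begin{proposition}\label{prop}
Fix $0<\eta<1/2$. For every large $N$, one can associate a zigzag $Z(O)$ with every claim or table $O$ of size $N$, as follows. These zigzags have a common even number $N^{O(\ln\ln N)}$ of runs and a common mass $\Lambda$. Each has rational vertices and is computable in time $N^{O(\ln\ln N)}$. For some $\Delta$ with $8\le\Lambda/\Delta\le(\ln N)^{O(1)}$:
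\begin{enumerate}
\item[(a)] $\rho^2(Z(O),Z(O'))\le4\Delta$ for all $O,O'$;
\item[(b)] $\rho^2(Z(P),Z(u))\le\Delta$ if $u$ satisfies $P$;
\item[(c)] $\rho^2(Z(P)^k,Z(P')^{k'})\ge(2-\eta)(k+k')\Delta$ for all $k,k'\ge1$, if $P$ and $P'$ conflict.
\end{enumerate}
The implied constants depend only on $\eta$.
\end{proposition}

We first construct words with analogous properties, and then replace letters by blocks.

\subsubsection*{Two operations on words}

Let $\lcs(w,w')$ be the length of a longest common subsequence. For words of equal length $L$, put $\dis(w,w')=1-\lcs(w,w')/L$. Call them {\it $(a,b)$-close} if, after deleting the same number, at most $bL$, of letters from each, they differ in at most $aL$ positions.

For words $w_1,\dots,w_r$ of equal length over an alphabet $\Sigma$, let $\Av_tw_t$ be their concatenation, with $w_t$ written over $\Sigma\times\{t\}$. Then $\dis(\Av_tw_t,\Av_tw_t')$ is the average of the $\dis(w_t,w_t')$. If all pairs $w_t,w_t'$ are $(a,b)$-close, so are the concatenations.

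For words $(w_g)_{g\in\Z_\nu^k}$ of equal length, let $\Orb_gw_g$ be the $Q$-listing of the words $\Av(w_g,w_g)$. The integer $Q$ is chosen later.

\begin{lemma}\label{orb}
We have $\dis(\Orb_gw_g,\Orb_gw_g')\ge\min_{g,g'}\dis(w_g,w'_{g'})$. If there is an $s$ such that $w_{g+s}$ and $w_g'$ are $(a,b)$-close for all $g$, then $\Orb_gw_g$ and $\Orb_gw_g'$ are $(a,b+k\nu/Q)$-close.
\end{lemma}

\noindent{\it Proof.}
The second assertion follows from (S). For the first, consider concatenations of words $c_1\cdots c_r$ and $c_1'\cdots c_{r'}'$, where odd-numbered words use one alphabet and even-numbered words use a disjoint one. A common subsequence matches letters of $c_i$ and $c_j'$ only if $i+j$ is even. The pairs $(i,j)$ that it uses form a chain, so they have distinct sums. Hence
\begin{equation}\label{alt}
\lcs(c_1\cdots c_r,\;c_1'\cdots c_{r'}')\le\frac{r+r'}2\max_{i,j}\lcs(c_i,c_j')\;.
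\end{equation}
Apply this with $r=r'=2Q^k$. \hfill$\square$

\medskip
A {\it $(D,\theta,b)$-code of size $N$} is a map $W$ from claims and tables of size $N$ to words of a common length, such that:
\begin{enumerate}
\item[(W1)] any two of these words are $(4D,b)$-close;
\item[(W2)] $W(P)$ and $W(u)$ are $(D,b)$-close if $u$ satisfies $P$;
\item[(W3)] $\dis(W(P),W(P'))\ge4D(1-\theta)$ if $P$ and $P'$ conflict.
\end{enumerate}

\subsubsection*{A code of small size}

For size $\nu$, form a graph in which each table is adjacent to the claims it satisfies. Join a new root to every claim and every table by a new path of length two. This graph has $|E|=\nu^{O(\nu)}$ edges. Any two claims or tables are at distance at most $4$. Conflicting claims have no common neighbor, so their distance is exactly $4$.

For $f\in\Z_2^E$, let $w(f)$ be the word $((e,f(e)))_{e\in E}$, so that $\dis(w(f),w(f'))=|f+f'|/|E|$. Put
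\[
W(O)=\Orb_{g\in F_o}w(f_O+g)\;.
\]
By Lemma \ref{orb} and the properties of joins, this is a $(1/|E|,\,0,\,2|E|/Q)$-code. Its length is at most $2|E|Q^{|E|}$, and its alphabet has $4|E|$ letters.

\subsubsection*{Increasing the size}

\begin{lemma}\label{grow}
Let $h=\lceil\log_2N\rceil$ and let $\nu>3h$ be prime. A $(D,\theta,b)$-code of size $\nu$ yields a $(D,\;\theta+3h/\nu,\;b+6h\nu/Q)$-code of size $N$. The length is multiplied by $\nu(2\nu Q^6)^h$, and the size of the alphabet by $\nu(2\nu)^h$.
\end{lemma}

\noindent{\it Proof.}
At level $k\in\{0,\dots,h\}$, consider linear claims $P=(\lambda_j,a_j)_{j\le3}$ and linear tables $T=(x_j,\beta_j)_{j\le3}$, where $\lambda_j,x_j\in\Z_\nu^{2^k}$ and $a_j,\beta_j\in\Z_\nu$. Here $T$ satisfies $P$ if $\langle\lambda_j,x_j\rangle+\beta_j=a_j$ for all $j$. Two linear claims conflict if $\lambda_j=\lambda_j'$ and $a_j\ne a_j'$ for some $j$.

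At level $0$, a linear claim is a claim of size $\nu$, and a linear table defines the table of maps $\lambda\mapsto\lambda x_j+\beta_j$. Let $W_0$ be the given code on these objects.

For $k\ge1$, split vectors into halves, marked by superscripts $0$ and $1$. For $g=(g_j,\tilde g_j)_{j\le3}\in\Z_\nu^6$ and $r\in\Z_\nu$, define objects of level $k-1$ by
\begin{align*}
P[g,r]&=(\lambda_j^0+r\lambda_j^1,\;\;g_j+ra_j+r^2\tilde g_j)_{j\le3}\;,\\
T[g,r]&=(rx_j^0+x_j^1,\;\;g_j+r\beta_j+r^2\tilde g_j)_{j\le3}\;,
\end{align*}
and put $W_k(O)=\Orb_g\Av_rW_{k-1}(O[g,r])$.

Suppose that $T$ satisfies $P$. Let $s=(\langle\lambda_j^0,x_j^1\rangle,\langle\lambda_j^1,x_j^0\rangle)_{j\le3}$. The identity
\[
\langle\lambda_j^0+r\lambda_j^1,\;rx_j^0+x_j^1\rangle=\langle\lambda_j^0,x_j^1\rangle+r\langle\lambda_j,x_j\rangle+r^2\langle\lambda_j^1,x_j^0\rangle
\]
shows that $T[g,r]$ satisfies $P[g+s,r]$ for all $g$ and $r$.

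Suppose next that $P$ and $P'$ conflict in coordinate $j$, and take any $g,g'$. In that coordinate, $P[g,r]$ and $P'[g',r]$ have the same vector. Their scalars differ by a polynomial in $r$ of degree at most two, with linear coefficient $a_j-a_j'\ne0$. So they conflict for all but at most two values of $r$.

By induction and Lemma \ref{orb}, $W_k$ has properties (W1)--(W3) with parameters $(D,\theta+2k/\nu,b+6k\nu/Q)$. For (W1) we use the shift $s=0$.

It remains to pass from size $N$ to level $h$. For $a\in[N]$, let $\pi_a$ be the polynomial over $\Z_\nu$ whose coefficients are the $h$ binary digits of $a$. Let $e_v$ denote the standard basis vectors of $\Z_\nu^{2^h}$. For $r\in\Z_\nu$, put
\[
P[r]=(e_{v_j},\pi_{a_j}(r))_{j\le3},\qquad u[r]=\Big(\sum_{v\in[N]}\pi_{u_j(v)}(r)\,e_v,\;0\Big)_{j\le3}\;.
\]
Satisfaction is preserved for every $r$, and a conflict is preserved for all but at most $h$ values of $r$. Thus $W(O)=\Av_rW_h(O[r])$ is the required code. \hfill$\square$

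\subsubsection*{Proof of Proposition \ref{prop}}

Put $\zeta=\eta/18$ and $\nu_0=N$. For $i=1,2,3$, let $\nu_i$ be the least prime that is at least $3\lceil\log_2\nu_{i-1}\rceil/\zeta$. Then $\nu_3=O(\ln\ln\ln N)$, so the graph for size $\nu_3$ has $|E|\le\ln N$ when $N$ is large. Start from its code and apply Lemma \ref{grow} three times. We obtain a $(D,3\zeta,b)$-code $W$ of size $N$, with length $L$ and alphabet $\Sigma$, where
\[
D\ge\frac1{\ln N},\qquad b=\frac{O(\ln^2N)}Q,\qquad L\le(Q\ln N)^{O(\ln N)},\qquad\ln|\Sigma|=O(\ln N\ln\ln N)\;.
\]
Neither $\Sigma$ nor $D$ depends on $Q$.

Let $M$ be the least prime that is at least $\lceil\log_2|\Sigma|\rceil/\zeta$. Identify the letters with distinct polynomials over $\Z_M$ of degree less than $\lceil\log_2|\Sigma|\rceil$. Let $f(a)\in\{0,1\}^{M^2}$ be the indicator of the graph of the polynomial $a$. Use blocks with $A=M^2$ and $\tau=M^{-2}$, and put $\kappa=2M\tau^2\le\zeta^2$. For distinct letters,
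\begin{equation}\label{sep}
(1-\zeta)\kappa\le\tau^2|f(a)-f(a')|^2\le\kappa\;.
\end{equation}
The blocks $B(f(a))$ have a common mass $\Lambda_0\in[13,4M^2]$. Let $C(w)$ be the zigzag obtained from a word $w$ by replacing each letter $a$ with $B(f(a))$. Before fixing $M$, we replace $\Sigma$ by two disjoint copies of itself, so that $C$ applies to the words $\Av(W(O),W(O))$.

By (E1), if $w,w'$ are $(a,b)$-close, then
\begin{equation}\label{Cup}
\rho^2(C(w),C(w'))\le(a\kappa+2b\Lambda_0)|w|\;.
\end{equation}
In the other direction, any two words satisfy
\begin{equation}\label{Clow}
\rho^2(C(w),C(w'))\ge(1-5\zeta)\kappa\left(\frac{|w|+|w'|}2-\lcs(w,w')\right).
\end{equation}
To see this, assume $|w|\ge|w'|$ and use (E2) to cut $C(w')$ along the blocks of $C(w)$. Suppose that a block is at squared distance less than $(1-5\zeta)\kappa$ from its piece. Since $(1-5\zeta)(1+2\zeta)^2\le1-\zeta$, Lemma \ref{rigid} and \eqref{sep} show that the piece contains the marker of a block with the same letter. The pieces are disjoint and ordered, so at most $\lcs(w,w')$ blocks are of this kind. This proves \eqref{Clow}.

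Now choose $Q=(\ln N)^{O(1)}$ such that $2b\Lambda_0\le\zeta D\kappa$, and put
\[
Z(O)=C\big(\Av(W(O),W(O))\big),\qquad\Lambda=2L\Lambda_0,\qquad\Delta=2(1+\zeta)LD\kappa\;.
\]
Properties (a) and (b) follow from \eqref{Cup}. For conflicting claims, \eqref{alt} bounds the longest common subsequence of the words underlying $Z(P)^k$ and $Z(P')^{k'}$ by $(k+k')L(1-4D(1-3\zeta))$. Then \eqref{Clow} gives
\[
\rho^2(Z(P)^k,Z(P')^{k'})\ge4(1-5\zeta)(1-3\zeta)(k+k')LD\kappa\ge(2-18\zeta)(k+k')\Delta\;,
\]
which is (c). Each step is explicit, and the bounds on size and time follow from those on $L$, $M$ and $Q$. \hfill$\square$

\subsubsection*{Few claimed values are near any curve}

Put $\Theta=(2-2\eta)\Delta$ and $k_0=\lceil2/\eta\rceil$. Say that a claim $P$ is {\it near} $y\in H$ if $\rho^2(Z(P)^k,y)<k\Theta$ for some $k\ge1$.

\begin{lemma}\label{list}
For every $y\in H$, $j\le3$ and $v\in[N]$, the claims near $y$ with $v_j=v$ use fewer than $k_0$ different values $a_j$.
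\end{lemma}

\noindent{\it Proof.}
Otherwise there are pairwise conflicting claims $P_1,\dots,P_{k_0}$ near $y$, with exponents $k_1,\dots,k_{k_0}$. By (c) and (E3),
\[
2(k_0-1)(2-\eta)\Delta\sum_{i=1}^{k_0}k_i<2k_0\Theta\sum_{i=1}^{k_0}k_i\;.
\]
This contradicts $(1-1/k_0)(2-\eta)\ge2-2\eta$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:stat}}

Fix a small $\eta$ and apply Proposition \ref{prop} with $N=\lceil K^{2c/\ln\ln K}\rceil$. If $c$ is small and $K$ is large, then the zigzags belong to $\Y_K$. Also $n\le\sqrt N$.

For a map $u:[N]\to[N]$, let $P_v=((v,u(v)),(0,0),(0,0))$. Let $\mu_u$ be the law of $Z(P_V)$, with $V$ uniform on $[N]$. The table $(u,0,0)$ satisfies every $P_v$, so $R^*\le\Delta^{\alpha/2}$.

Draw $u$ uniformly, and reveal to the estimate the $n$ pairs $(V_i,u(V_i))$ behind the sample. Given these pairs, $u(v)$ is uniform and independent of $m_n$ at every unobserved $v$. By Lemma \ref{list}, the expected fraction of $v$ for which $P_v$ is near $m_n$ is at most $(n+k_0)/N$. For large $K$ this is at most $\eta^2$, and the same bound holds for some fixed $u$. For this $u$, with probability at least $1-\eta$ the fraction is at most $\eta$, and then
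\[
R(m_n)\ge(1-\eta)(2-2\eta)^{\alpha/2}\Delta^{\alpha/2}\;.
\]
Taking $\eta$ small proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:comp}}

We use the tripartite form of H\aa stad's theorem \cite{Has}. It is the case of Chan's theorem \cite[Theorem 1.1]{Chan} for the subgroup $\{a_1+a_2+a_3=0\}$ of $\Z_p^3$; the instances in that paper are partite.

\begin{quote}
For every $\gamma>0$ and every prime $p>2/\gamma$, the following problem is NP-hard. Given $m$ equations $u_1(v_1)+u_2(v_2)+u_3(v_3)=c$ in three unknown maps $u_j:[N]\to\Z_p$, distinguish between the case where some choice of the maps satisfies at least $(1-\gamma)m$ equations and the case where every choice satisfies at most $\gamma m$.
\end{quote}

Fix a small $\eta$, put $\gamma=\eta^2/(13k_0^3)$ and fix $p$. Adding unused variables, we may assume that $N\ge m$ and that $N$ is large. Identify $\Z_p$ with $[p]\subset[N]$, apply Proposition \ref{prop}, and put $T=\lceil(\Lambda/\Delta)\ln N\rceil$.

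For an equation $e$ as above and $g\in\Z_p^2$, define the claim
\[
P_{e,g}=\big((v_1,g_1),\,(v_2,g_2),\,(v_3,c-g_1-g_2)\big)\;.
\]
Let $X_e$ be the $T$-listing of the curves $Z(P_{e,g})^{T^2}$. It consists of $T^4$ zigzags of mass $\Lambda$, which we call {\it cells}. The curves $X_e$ can be written down in time $N^{O(\ln\ln N)}$. Let $R$ be the risk for the uniform distribution on them.

\subsubsection*{Controlling the risk when most equations can be satisfied}

Let $u$ satisfy at least $(1-\gamma)m$ equations. Put $u^g=(u_1+g_1,\,u_2+g_2,\,u_3-g_1-g_2)$, and let $y$ be the $T$-listing of the curves $Z(u^g)^{T^2}$. If $u$ satisfies $e$, then $u^g$ satisfies $P_{e,g+s}$ for every $g$, where $s=(u_1(v_1),u_2(v_2))$. By (S), (E1) and (b),
\[
\rho^2(X_e,y)\le T^4\Delta+4pT^3\Lambda\le(1+\eta)T^4\Delta\;.
\]
For the other equations, (a) gives $\rho^2(X_e,y)\le4T^4\Delta$. By Jensen's inequality,
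\begin{equation}\label{yes}
R^*\le\big((1+5\eta)T^4\Delta\big)^{\alpha/2}\;.
\end{equation}

\subsubsection*{Controlling the risk when few equations can be satisfied}

Let $y\in H$ be arbitrary, and let $I$ be the set of equations with $\rho^2(X_e,y)<(2-4\eta)T^4\Delta$. We show that $|I|\le\eta m$.

Assume $I\ne\emptyset$. The norm is $1$-Lipschitz for $\rho$ and $\Lambda\ge8\Delta$, so $\|y\|^2\le3T^4\Lambda$. Cut $y$ into $T^3$ pieces $y_r$, each of mass at most $3T\Lambda$. For $e\in I$, cut $X_e$ accordingly by (E2). Let $x_{e,r}$ consist of the whole cells in the $r$-th piece, and let $k_{e,r}$ be their number. Each cut destroys at most one cell, and each piece loses mass at most $2\Lambda$. Since $T^3\Lambda=o(T^4\Delta)$ as $N\to\infty$, Minkowski's inequality gives
\begin{equation}\label{sums}
\sum_rk_{e,r}\ge T^4-T^3,\qquad\sum_r\rho^2(x_{e,r},y_r)\le(2-4\eta+o(1))T^4\Delta\;.
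\end{equation}

Call $r$ {\it cheap} for $e$ if $\rho^2(x_{e,r},y_r)<k_{e,r}\Theta$. As $\Theta\le\Lambda/4$, this implies $\sqrt{k_{e,r}\Lambda}\le2\|y_r\|$, and so $k_{e,r}\le12T$. If $n_e$ is the number of cheap indices, then \eqref{sums} yields
\[
(2-2\eta)(T^4-T^3-12Tn_e)\le(2-4\eta+o(1))T^4\;.
\]
Thus $n_e\ge\eta T^3/12$ for large $N$. At most $T^2$ of the $x_{e,r}$ contain cells from two items of the listing. For every other cheap $r$, the curve $x_{e,r}$ is a power of one $Z(P_{e,g})$, so $P_{e,g}$ is near $y_r$. Each $e\in I$ has at least $\eta T^3/13$ such indices. Hence there is a single $r$ for which at least $\eta|I|/13$ equations have a claim near $y_r$.

For each $j$ and $v$, list the values $a_j\in\Z_p$ of the claims near $y_r$ with $v_j=v$. By Lemma \ref{list}, every list has fewer than $k_0$ elements. Choose the $u_j(v)$ independently and uniformly from these lists, and arbitrarily when a list is empty. An equation with a claim near $y_r$ is satisfied with probability at least $k_0^{-3}$. Therefore $\eta|I|/(13k_0^3)\le\gamma m$, that is, $|I|\le\eta m$. We conclude that
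\begin{equation}\label{no}
R(y)\ge(1-\eta)\big((2-4\eta)T^4\Delta\big)^{\alpha/2}\qquad\text{for every }y\;.
\end{equation}

\subsubsection*{Deciding between the two cases}

For small $\eta$, the ratio of the bounds \eqref{no} and \eqref{yes} exceeds $2^{\alpha/2}-\eps/2$. We run the assumed algorithm on the curves $X_e$ and project its output on the first axis. It then suffices to evaluate the risk of the result approximately.

This can be done in polynomial time, by the exact matching of real-valued piecewise linear functions \cite{Rob,LRK}. We recall the reason. Writing $y^\pm$ for the positive and negative parts of $y$, we have
\[
\sup_{U\in\Gamma}\langle y,Uz\rangle=\max\sum_t\max\left\{\|y_t^+\|\|z_t^+\|,\;\|y_t^-\|\|z_t^-\|\right\},
\]
where the outer maximum is over cuts of $y$ and $z$ into equally many, possibly empty, groups of whole runs. Each term is approached by deleting the runs of one sign and matching the others proportionally. Conversely, in any alignment the positive contributions come from a chain of pairs of runs of equal sign. When this sign changes, both run indices increase. Cutting there and applying the Cauchy--Schwarz inequality gives the upper bound. The maximum is computed by dynamic programming over pairs of extrema.

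The two cases are thus distinguished in time $N^{O(\ln\ln N)}$, deterministically if the assumed algorithm is deterministic. This completes the proof. \hfill$\square$

\end{document}
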